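# Exact Minimax Risk of Adversarially Robust Estimation in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient that minimizes the adversarial risk of a Gaussian linear model depends on the covariance of the inputs. Xing, Zhang and Cheng showed that not knowing this covariance costs a squared error of order $p/N$, when the dimension $p$ is much smaller than the number $N$ of labeled and unlabeled inputs. We determine the cost exactly when $p$ and $N$ are comparable. Suppose the standard coefficient lies in the unit ball and can be estimated consistently. As $N-p\to\infty$, the minimax squared error over all covariances is
$$\frac{\tau}{4(1+\sqrt\tau)^2}+o(1),\qquad \tau=\frac{1-\sqrt{1-p/N}}2 .$$
The leading term is below $0.043$. For $N\le p-2$, every estimator has worst-case error at least $1/4$, which is the error of halving the standard coefficient. The minimax risk therefore jumps within a bounded number of samples. An explicit shrinkage of a ridge estimator attains the formula, while the existing two-stage estimator does not, however its penalty is tuned. We also find the exact limit of the minimax excess adversarial risk in the noiseless model.

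## 1 Introduction

Adversarially robust learning seeks predictors that stay accurate when their input is perturbed. In linear regression with Gaussian inputs and $\ell_2$ attacks, Xing, Zhang and Cheng [17] identified the best robust coefficient $\theta^*$. It is a ridge transform of the standard coefficient $\theta_0$, with a penalty that depends on $\theta_0$, the covariance $\Sigma$ and the attack radius. So $\theta^*$ remains to be learned even when $\theta_0$ is known, and unlabeled inputs carry information about it.

With $n$ labeled inputs among $N$, noise variance $\sigma^2$ and $\|\theta_0\|\le R$, Theorems 1 and 6 of [17] give a lower bound of order $p\sigma^2/n\vee pR^2/N$. A two-stage plug-in estimator has the same order. These results assume that $(p\log^2n)/n\to0$, that the noise term is $o(\|\theta_0\|^2)$, and that $\Sigma$ is well conditioned.

Two questions remain: (1) how accurately $\theta^*$ can be estimated when there are too few inputs to estimate $\Sigma$, and (2) whether the two-stage estimator is still optimal there. We answer both when $\theta_0$ can be estimated consistently. Our contributions are the following.

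- In Section 3, we prove lower bounds with exact constants. They hold for every positive attack radius, even if $\theta_0$ is known and has a single nonzero entry.
- In Section 4, we construct an estimator that attains them. Its guarantee needs no condition on $\Sigma$, and $N-p$ may diverge arbitrarily slowly. Hence the minimax risk falls by a factor approaching $3+2\sqrt2$ in a window of bounded width at $N=p$.
- In Section 5, we show that the two-stage estimator is not minimax. For $p/N$ between $1-4/\pi^2$ and $1$, its worst-case error is four times that of ignoring the inputs. We also determine the minimax excess adversarial risk.

Several later works are related. Scetbon and Dohmatob [14] extended the consistency of the two-stage estimator to other attack norms, given an operator-norm consistent estimate of $\Sigma$. Dohmatob and Scetbon [5] characterized the optimal population risk up to constants. Xing, Song and Cheng [16] obtained further minimax rates with unlabeled data in low dimension. In proportional dimension, Javanmard, Soltanolkotabi and Hassani [7] computed the risk of adversarial training for isotropic inputs, and Dicker [3] found the minimax risk of standard isotropic regression. Recent papers [8, 10, 15] optimize standard prediction risk within the class of spectral filters. Our bounds concern all estimators and an unknown covariance. To our knowledge, the minimax risk of $\theta^*$ was previously known only up to constants.

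Some of our ingredients are classical. The final shrinkage is the Hodges–Lehmann rule for a binomial proportion [6], and the resulting estimator resembles that of Liu [9]. The conversion between sample and population ridge penalties is familiar from random matrix theory and sketching [2, 4]. Writing the adversarial loss as a minimum of ridge objectives is a standard reweighting device, used for computation in [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letter $C$ denotes absolute constants, and $c_0=\sqrt{2/\pi}$. For $0\le\gamma\le1$, put
$$\tau(\gamma)=\frac{1-\sqrt{1-\gamma}}2,\qquad \mu(\gamma)=\frac{\tau(\gamma)}{4\big(1+\sqrt{\tau(\gamma)}\big)^2}.$$
Then $\gamma=4\tau(1-\tau)$, and $\mu$ increases from $0$ to $\mu(1)=(3-2\sqrt2)/4$.

## 2 Properties of Adversarial Risk

The rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times p}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The first $n$ have labels $y_i=x_i^\top\theta_0+\epsilon_i$, with independent $N(0,\sigma^2)$ noise. We take $\|\theta_0\|\le1$; for a ball of radius $R$, the risks are multiplied by $R^2$.

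For a known radius $\delta>0$, the adversarial risk is
$$R_0(\theta)=\mathbb E\max_{\|x'-x\|\le\delta}(x'^\top\theta-x^\top\theta_0)^2=F\big(\|\theta-\theta_0\|_\Sigma,\ \delta\|\theta\|\big),$$
where $F(A,B)=A^2+2c_0AB+B^2$. For $\lambda\in[0,\infty]$, define
$$G_\lambda=(\Sigma+\lambda I)^{-1}\Sigma,\qquad \theta(\lambda)=G_\lambda\theta_0,\qquad m(\lambda)=\theta_0^\top G_\lambda\theta_0,$$
with $G_\infty=0$. By Proposition 1 of [17], the minimizer of $R_0$ is $\theta^*=\theta(\lambda^*)$ for some $\lambda^*\in[0,\infty]$. Since $0\preceq G_\lambda\preceq I$,
$$\|\theta^*-\theta_0/2\|^2\le1/4. \tag{1}$$

For $t>0$, let
$$J_t(\theta)=(1+c_0t)\|\theta-\theta_0\|_\Sigma^2+\delta^2(1+c_0/t)\|\theta\|^2,\qquad \lambda_t=\delta^2\,\frac{1+c_0/t}{1+c_0t}.$$
Then $R_0=\inf_{t>0}J_t$. For $0<\eta\le1$, let $R_\eta=\min_{\eta\le t\le1/\eta}J_t$.

**Proposition 1.**

1. *The minimum of $J_t$ is $\delta^2(1+c_0/t)m(\lambda_t)$, attained at $\theta(\lambda_t)$. Also $R_0\le R_\eta\le(1+\eta)R_0$.*
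2. *For $0\le\eta\le1$, the minimizer $\theta^\eta$ of $R_\eta$ satisfies $R_\eta(\theta)-R_\eta(\theta^\eta)\ge(1-c_0)\delta^2\|\theta-\theta^\eta\|^2$ for all $\theta$.*
3. *Given $\Sigma_0\succ0$ and $\theta_0\ne0$, put $\vartheta=(\Sigma_0+I)^{-1}\Sigma_0\theta_0$ and $\kappa=\|\vartheta\|/\|\vartheta-\theta_0\|_{\Sigma_0}$. Let $\ell$ be the positive root of $\ell^2+c_0(\kappa-1/\kappa)\ell=1$. If $\Sigma=\delta^2\ell^2\Sigma_0$, then $\theta^*=\vartheta$.*

The proof is in Appendix A. The first two parts let us choose the penalty from an estimate of the monotone function $m$. The third lets us prescribe the penalty in a lower bound.

## 3 Minimax Lower Bound

In this section $\theta_0$ is any fixed unit vector, and the infimum is over all estimators, including those that know $\theta_0$. The bounds therefore hold for every noise level, number of labels and sparsity.

**Theorem 1.** *Let $N\to\infty$ and $p/N\to\gamma\in(0,1)$. Let $\mathcal C$ be the set of covariances with all eigenvalues in*
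$$\big[\,\delta^2/10,\ \ \delta^2\max\{5,(1-\gamma)^{-1/2}\}\,\big]. \tag{2}$$
*Then*
$$\liminf_{N\to\infty}\ \inf_{\widehat\theta}\sup_{\Sigma\in\mathcal C}\mathbb E\|\widehat\theta-\theta^*\|^2\ge\mu(\gamma).$$

**Theorem 2.** *If $N\le p-2$, then*
$$\inf_{\widehat\theta}\sup_{\Sigma\succ0}\mathbb E\|\widehat\theta-\theta^*\|^2=\frac14 .$$
*If $p/N\to\gamma>1$, then for each $\varepsilon>0$ the asymptotic lower bound $1/4-\varepsilon$ already holds over covariances with eigenvalues in a fixed compact subinterval of $(0,\infty)$.*

The proofs are in Appendix B. Both use a covariance that is a multiple of the identity outside a plane. The plane is spanned by $\theta_0$ and a hidden direction $w$, and $\theta^*$ equals $\theta_0/2$ plus a multiple of $w$. Integration by parts on the sphere gives the posterior mean of $w$.

## 4 A Minimax Adversarially Robust Estimator

Throughout this section, $k=N-p\ge1$ and $\tau=\tau(p/N)$.

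### 4.1 Estimator description

Let $\widehat\theta_0$ be any standard estimator, projected onto the unit ball. It may use the same inputs as the later steps. For $0<\lambda<\infty$, let $z=z(\lambda)>0$ be the unique solution of
$$\operatorname{tr}(XX^\top+zI_N)^{-1}=1/\lambda,$$
and put
$$P_\lambda=(X^\top X+zI_p)^{-1}X^\top X,\qquad P_0=I,\quad P_\infty=0 .$$
This choice of $z$ makes $P_\lambda$ nearly unbiased for $G_\lambda$. Given $\eta\in(0,1]$, choose
$$\widehat t\in\arg\min_{\eta\le t\le1/\eta}\ (1+c_0/t)\,\widehat\theta_0^\top P_{\lambda_t}\widehat\theta_0,\qquad\widehat\lambda=\lambda_{\widehat t}. \tag{3}$$
The estimator is
$$\widehat\theta=\frac{P_{\widehat\lambda}\widehat\theta_0+\sqrt\tau\,\widehat\theta_0/2}{1+\sqrt\tau}. \tag{4}$$

The weights have a simple explanation. Suppose $G_\lambda\theta_0=g\theta_0$. We will show that $P_\lambda\theta_0$ has mean close to $g\theta_0$ and variance at most about $\tau g(1-g)$. These are the moments of a sample proportion from $1/\tau$ coin tosses, and (4) is the corresponding minimax rule of [6].

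### 4.2 Minimax optimality

**Theorem 3.** *For all $N>p$, $\Sigma\succ0$, $\delta>0$ and $\|\theta_0\|\le1$, the estimator (4) satisfies*
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\mu(p/N)+C\left(\eta+\frac{k^{-1/3}+\mathbb E\|\widehat\theta_0-\theta_0\|}{\eta}\right)^{1/4}.$$

We have not optimized the remainder. What matters is that its covariance-related part depends only on $N-p$. This gives the exact minimax risk, first in the setting of [17] and then without any eigenvalue bound.

**Corollary 1.** *Let $p/N\to\gamma\in(0,1)$. Let $\Sigma$ range over the covariances with eigenvalues in an interval containing (2). Let $\theta_0$ range over a subset of the unit ball that contains a unit vector. If some estimator of $\theta_0$ is uniformly consistent on this class, then*
$$\inf_{\widehat\theta}\sup_{\theta_0,\Sigma}\mathbb E\|\widehat\theta-\theta^*\|^2\to\mu(\gamma).$$

For a fixed eigenvalue interval bounded away from $0$ and $\infty$, least squares is such an estimator when $n>p+1$ and $\sigma^2p/(n-p-1)\to0$. For $s$-sparse $\theta_0$, the LASSO is one when $(1+\sigma^2)s\log p/n\to0$ [1].

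**Corollary 2.** *Let $\sigma=0$ and $1\le s<n$. Let $\mathcal M(p,N)$ be the minimax value of $\mathbb E\|\widehat\theta-\theta^*\|^2$ over all $s$-sparse $\theta_0$ in the unit ball and all $\Sigma\succ0$. Then*
$$\mathcal M(p,N)=\begin{cases}1/4,&N\le p-2,\\ \mu(p/N)+o(1),&N-p\to\infty.\end{cases}$$

The proofs are in Appendix C.

**Remark 1.** The first $p-2$ inputs do not improve on the guess $\theta_0/2$ at all in the worst case. For each $\varepsilon>0$, a further number of inputs depending only on $\varepsilon$ lowers the risk from $0.25$ to below $0.043+\varepsilon$. Going below $\mu(1)-\varepsilon$ then takes another constant multiple of $p$ inputs.

## 5 Further Properties

### 5.1 The two-stage estimator is not minimax

Let $S=X^\top X/N$. For an unstructured covariance, the two-stage estimator $\widehat\theta_{\rm ts}$ of [17] minimizes $F(\|\theta-\widehat\theta_0\|_S,\delta\|\theta\|)$. It has the form $(S+zI)^{-1}S\widehat\theta_0$ for a data-dependent $z\in[0,\infty]$. We give it the exact first stage $\widehat\theta_0=\theta_0$.

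**Proposition 2.** *Let $p/N\to\gamma\in(0,1)$ and $\|\theta_0\|=1$.*

1. *If $\Sigma=\delta^2I$, then even with an oracle penalty,*
$$\liminf\ \mathbb E\inf_{0\le z\le\infty}\|(S+zI)^{-1}S\theta_0-\theta^*\|^2\ge\frac\gamma{16}>\mu(\gamma).$$
2. *If $\gamma>1-4/\pi^2$, then $\sup_{\Sigma\succ0}\mathbb E\|\widehat\theta_{\rm ts}-\theta^*\|^2\to1$.*

### 5.2 Excess adversarial risk

Let $r(\nu)=\min_{0\le b\le1}F(\sqrt\nu(1-b),b)$, with minimizer $b(\nu)$. This is the optimal risk for $\Sigma=\nu I$ and $\delta=\|\theta_0\|=1$. As computed in [17],
$$r(\nu)=\begin{cases}\nu,&\nu\le c_0^2,\\[2pt] \dfrac{(1-c_0^2)\nu}{1+\nu-2c_0\sqrt\nu},&c_0^2\le\nu\le c_0^{-2},\\[8pt] 1,&\nu\ge c_0^{-2}.\end{cases}$$
The function $b$ is continuous. It equals $0$ on the first range and $1$ on the last.

**Theorem 4.** *In the model of Corollary 2, let $N\to\infty$ and $p/N\to\gamma\in(0,\infty)$. Then*
$$\inf_{\widehat\theta}\sup_{\theta_0,\Sigma}\big\{\mathbb ER_0(\widehat\theta)-R_0(\theta^*)\big\}\to\delta^2e(\gamma),$$
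*where*
$$e(\gamma)=\max_{\nu\ge0}\Big\{r\Big(\frac\nu{1-\gamma}\Big)-r(\nu)\Big\}\quad(\gamma<1),\qquad e(\gamma)=1\quad(\gamma\ge1).$$

Thus, in the worst case, not knowing $\Sigma$ costs as much as inflating it by the factor $1/(1-\gamma)$. Unlike the estimation error, this limit is continuous at $\gamma=1$. For $\gamma\ge1$, the non-robust coefficient $\theta_0$ is asymptotically minimax. The proofs for this section are in Appendix D.

## 6 Numerical Values

The table evaluates the formulas above; it does not report simulations.

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Equivalent number of tosses, $1/\tau$ | 39.0 | 14.9 | 6.83 | 4 | 2.92 |
| Minimax risk, $\mu(\gamma)$ | 0.0048 | 0.0106 | 0.0192 | 0.0278 | 0.0340 |
| Lower bound for oracle ridge, $\gamma/16$ | 0.0063 | 0.0156 | 0.0313 | 0.0469 | 0.0563 |
| Ratio | 1.31 | 1.48 | 1.63 | 1.69 | 1.65 |

## 7 Conclusions and Future Directions

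We have found the exact cost of an unknown covariance in adversarially robust linear regression, together with an estimator that pays no more. Sparsity of $\theta_0$ helps in the first stage but does not reduce this cost.

Three cases remain open. When label noise prevents consistent estimation of $\theta_0$, our lower bounds hold but need not be sharp. We do not know the limit of $\mathcal M(p,p+k)$ for fixed $k\ge-1$. Finally, although $\mu(\gamma)\sim\gamma/16$ as $\gamma\to0$, our remainder is additive and does not identify the constant along sequences with $p/N\to0$.

## A Proofs in Section 2

Dividing inputs and labels by $\delta$ leaves $\theta_0$ and $\theta^*$ unchanged, and divides $\Sigma$ and $R_0$ by $\delta^2$. **We take $\delta=1$ in all proofs.** Note that $R_0(\theta^*)\le R_0(\theta_0)\le1$.

*Proof of Proposition 1.* Write $A=\|\theta-\theta_0\|_\Sigma$ and $B=\|\theta\|$.

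(1) The minimum of $A^2+\lambda B^2$ is $\lambda m(\lambda)$, attained at $\theta(\lambda)$. This gives the first claim. We have $J_t\ge R_0$, with equality at $t=B/A$. If $B<\eta A$, then
$$J_\eta\le A^2+B^2+c_0(\eta A^2+AB)\le(1+\eta)R_0.$$
The case $A<\eta B$ is symmetric.

(2) With $u=1/(1+t)$,
$$J_t=(1-c_0)(A^2+B^2)+c_0\Big(\frac{A^2}u+\frac{B^2}{1-u}\Big).$$
The last term is jointly convex in $(\theta,u)$, so its infimum over an interval of $u$ is convex in $\theta$. Hence $R_\eta-(1-c_0)\|\theta\|^2$ is convex, which gives the claim.

(3) At $\vartheta$ we have $\Sigma(\vartheta-\theta_0)=-\ell^2\vartheta$ and $B/A=\kappa/\ell$. Therefore
$$\tfrac12\nabla R_0(\vartheta)=\Big(1+c_0\frac BA\Big)\Sigma(\vartheta-\theta_0)+\Big(1+c_0\frac AB\Big)\vartheta=\big(1-\ell^2-c_0\ell(\kappa-1/\kappa)\big)\vartheta=0 .$$
By convexity, $\vartheta$ is the minimizer. ∎

## B Proofs in Section 3

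We use the Marchenko–Pastur theorem [11] in the following form. Let $Z$ be an $N\times p$ standard Gaussian matrix with $p/N\to\gamma\in(0,1)$. The eigenvalue distribution of $Z^\top Z/N$ converges in probability to an atomless law $\mathrm{MP}_\gamma$. For $z>0$, the number $h(z)=\int\frac u{u+z}\,d\mathrm{MP}_\gamma(u)$ is the unique solution in $(0,1)$ of
$$zh=(1-h)(1-\gamma h). \tag{5}$$

### B.1 The prior

Rotate so that $\theta_0=e_1$, and let $w$ be uniform on the unit sphere of $e_1^\perp\cong\mathbb R^{p-1}$. Fix $a>1$ and $L>0$, and put $d=\sqrt{a^2-1}$. Let $\Sigma_w$ equal
$$\begin{pmatrix}a&d\\ d&a\end{pmatrix}$$
on the plane with basis $(e_1,w)$, and $L$ times the identity on its orthogonal complement. Then
$$\vartheta=(\Sigma_w+I)^{-1}\Sigma_we_1=\frac12e_1+\frac d{2(a+1)}w .$$
Direct calculation gives $\|\vartheta\|^2=a/(2a+2)$ and $\|\vartheta-e_1\|^2_{\Sigma_w}=1/(2a+2)$. So $\kappa=\sqrt a$ in Proposition 1(3), and $\ell$ depends only on $a$.

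Take $\Sigma=\ell^2\Sigma_w$, so that $\theta^*=\vartheta$. Given $X$, the labels carry no information about $w$. With $\bar w=\mathbb E[w\mid X]$, the Bayes risk is
$$\frac{a-1}{4(a+1)}\,\mathbb E\|w-\bar w\|^2=\frac{a-1}{4(a+1)}\big(1-\mathbb E\,w^\top\bar w\big). \tag{6}$$

Write $X/\ell=(\xi,Y)$, where $\xi$ is the first column. The determinant of $\Sigma_w$ does not depend on $w$. Hence the posterior density of $w$ is proportional to $e^{H(w)}$, where
$$H(w)=d\,\xi^\top Yw-\frac c2\|Yw\|^2,\qquad c=a-\frac1L. \tag{7}$$
Put $\zeta=Yw$. The pairs $(\xi_i,\zeta_i)$ are independent centered Gaussian pairs with variances $a$ and covariance $d$. Moreover,
$$YY^\top=\zeta\zeta^\top+LZZ^\top,$$
where $Z$ is an $N\times(p-2)$ standard Gaussian matrix independent of $(\xi,\zeta)$.

### B.2 Proof of Theorem 1

Let $\tau=\tau(\gamma)$ and $q=\sqrt{1-\gamma}=1-2\tau$. Choose
$$a=1+2\sqrt\tau,\qquad L=1/q,\qquad\text{so that}\quad c=a-q=2\sqrt\tau(1+\sqrt\tau).$$
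Since $1<a<1+\sqrt2$, we have $0.7<\ell<1$ and $a+d=1/(a-d)<4.62$. The eigenvalues $\ell^2(a\pm d)$ and $\ell^2L$ therefore lie in (2).

For a fixed vector $v$, the tangent field $v-(v^\top w)w$ on the sphere has divergence $-(p-2)v^\top w$. Integration by parts against the posterior gives
$$d\,Y^\top\xi-c\,Y^\top Y\bar w=N\,\mathbb E[Tw\mid X],\qquad T=\frac{d\,\xi^\top\zeta-c\|\zeta\|^2+p-2}N .$$
Under the joint law of $(w,X)$, the law of large numbers gives
$$T\to d^2-ca+\gamma=qa-q^2=qc\quad\text{in }L^2 .$$
We solve for $\bar w$ and use $\|(Y^\top Y+qNI)^{-1}\|\le1/(qN)$ to obtain
$$\mathbb E\Big\|\bar w-\frac dc(Y^\top Y+qNI)^{-1}Y^\top\xi\Big\|^2\le\frac{\mathbb E(T-qc)^2}{q^2c^2}\to0. \tag{8}$$

Let $K=(LZZ^\top+qNI)^{-1}$. By the Sherman–Morrison formula,
$$w^\top(Y^\top Y+qNI)^{-1}Y^\top\xi=\zeta^\top(YY^\top+qNI)^{-1}\xi=\frac{\zeta^\top K\xi}{1+\zeta^\top K\zeta}.$$
Equation (5) gives $h(q^2)=1/(1+q)$. Hence $\operatorname{tr}K\to(1-\gamma h(q^2))/q=1$ in probability.

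The matrix $K$ is independent of $(\xi,\zeta)$ and has norm at most $1/(qN)$. Thus $\zeta^\top K\xi\to d$ and $\zeta^\top K\zeta\to a$ in $L^2$. The last denominator is at least one, so the ratio converges in mean. With (8),
$$\mathbb E\,w^\top\bar w\to\frac{d^2}{c(1+a)}=\frac{a-1}c=\frac1{1+\sqrt\tau}.$$
The Bayes risk (6) therefore tends to
$$\frac{\sqrt\tau}{4(1+\sqrt\tau)}\cdot\frac{\sqrt\tau}{1+\sqrt\tau}=\mu(\gamma).\qquad∎$$

### B.3 Proof of Theorem 2

The upper bound is (1). For the lower bound, (7) depends on $w$ only through $Yw$. The posterior is thus invariant under reflection in the row space of $Y$, and $\bar w$ lies in that space. Let $\Pi$ be the projection onto it.

As $N\le p-2$, the matrix $ZZ^\top$ is almost surely invertible. Then
$$1-\|w-\bar w\|^2\le\|\Pi w\|^2=\zeta^\top(YY^\top)^{-1}\zeta\le\min\big\{1,\ L^{-1}\zeta^\top(ZZ^\top)^{-1}\zeta\big\}.$$
Let $L\to\infty$, using dominated convergence, and then let $a\to\infty$. The Bayes risk (6) tends to $1/4$.

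If $p>N+3$, the expectation of the right side is at most $aN/\{L(p-N-3)\}$. So when $p/N\to\gamma>1$, fixed large values of $a$ and $L$ give the bound $1/4-\varepsilon$. ∎

## C Proofs in Section 4

### C.1 Moments of the ridge matrix

**Lemma 1.** *Let $k=N-p\ge1$, $\tau=\tau(p/N)$ and $0<\lambda<\infty$. Write $P=P_\lambda$ and $G=G_\lambda$. For every $\Sigma\succ0$ and $\|\theta\|\le1$:*

*(a) $\|\mathbb EP-G\|\le Ck^{-1/2}$ and $\mathbb E\{\theta^\top(P-G)\theta\}^2\le C/k$.*

*(b) $\mathbb E\|(P-G)\theta\|^2\le\tau\,\theta^\top G(I-G)\theta+Ck^{-1/2}$.*

*(c) If $N\to\infty$ with $\rho=N/k$ bounded, then uniformly in $\Sigma$, $\lambda$ and $\theta$,*
$$\mathbb E\big\{\|(I-P)\theta\|_\Sigma^2+\rho\lambda\|P\theta\|^2\big\}\le\rho\lambda\{\theta^\top G\theta+o(1)\}.$$

*Proof.* We may assume $k\ge20$. By scaling and rotation, take $\lambda=1$ and $\Sigma=\operatorname{diag}(d_j)$. The columns of $X$ are $\sqrt{d_j}\,\xi_j$, with independent standard Gaussian $\xi_j\in\mathbb R^N$. Put $g_j=d_j/(1+d_j)$, $u_j=g_j(1-g_j)$ and $\gamma=p/N$.

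Let $K(y)=(XX^\top+yI)^{-1}$ and $K=K(z)$. Then $\operatorname{tr}K=1$ and $P=X^\top KX$, so
$$z=z\operatorname{tr}K=N-\operatorname{tr}P\ge k. \tag{9}$$

Changing the sign of a column preserves $z$ and the law of $X$, and conjugates $P$ by that sign change. Hence $\mathbb EP$ is diagonal, as are the expected quadratic forms in (b) and (c). It suffices to prove (b) and (c) for $\theta=e_j$.

**Removing one or two columns.** For an index set $\mathcal I$ of size one or two, define $K_{\mathcal I}(y)$ by deleting those columns from $X$. Let $z_{\mathcal I}$ solve $\operatorname{tr}K_{\mathcal I}(z_{\mathcal I})=1$. By interlacing,
$$\operatorname{tr}K(y)\le\operatorname{tr}K_{\mathcal I}(y)\le\operatorname{tr}K(y)+2/y,$$
so $z_{\mathcal I}\ge z$. Since $XX^\top$ has $k$ zero eigenvalues,
$$1\le\operatorname{tr}K(z_{\mathcal I})+\frac2{z_{\mathcal I}}\le1-k\Big(\frac1z-\frac1{z_{\mathcal I}}\Big)+\frac2{z_{\mathcal I}}.$$
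With $K^\circ=K_{\mathcal I}(z_{\mathcal I})$, it follows that
$$z\le z_{\mathcal I}\le(1+2/k)z,\qquad K^\circ\preceq K_{\mathcal I}(z)\preceq(1+2/k)K^\circ. \tag{10}$$

The matrix $K^\circ$ is independent of $\Xi=(\xi_j)_{j\in\mathcal I}$. It has trace one and norm at most $1/k$. Define
$$W=\Xi^\top K_{\mathcal I}(z)\Xi,\qquad W^\circ=\Xi^\top K^\circ\Xi,\qquad\omega=\min\{1,\lambda_{\min}(W)\}.$$
Conditionally on the other columns,
$$\|W-W^\circ\|\le\frac2k\|W^\circ\|,\qquad\mathbb E\|W-I\|^6\le Ck^{-3},\qquad\mathbb E\,\omega^{-8}\le C. \tag{11}$$
The first bound follows from (10). The second follows from the first and the moment bounds for Gaussian quadratic forms, since $\operatorname{tr}(K^\circ)^2\le1/k$.

For the third, diagonalize $K^\circ$. Its eigenvalue vector is a convex combination of uniform probability vectors on $k$-element sets, and $\lambda_{\min}(W^\circ)^{-8}$ is convex in that vector. So it suffices to treat a normalized Wishart matrix of size at most two with $k$ degrees of freedom. The diagonal entries of its inverse are distributed as $k/\chi^2_{k-1}$ or $k/\chi^2_k$. These have bounded eighth moments for $k\ge20$.

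**Proof of (a).** Let $D=\operatorname{diag}(d_j)_{j\in\mathcal I}$. The Schur complement formula gives
$$I-P_{\mathcal{II}}=(I+D^{1/2}WD^{1/2})^{-1}. \tag{12}$$
If $\varepsilon=\|W-I\|<1$, monotonicity of the matrix inverse yields $(1-\varepsilon)G_{\mathcal{II}}\preceq P_{\mathcal{II}}\preceq(1+\varepsilon)G_{\mathcal{II}}$. Thus $\|P_{\mathcal{II}}-G_{\mathcal{II}}\|\le\varepsilon$, which also holds trivially for $\varepsilon\ge1$.

By (11), every entry of $P-G$ has second moment at most $C/k$. This proves the first claim. The second follows because sign symmetry gives
$$\mathbb E\{\theta^\top(P-G)\theta\}^2=\mathbb E\Big\{\sum_j\theta_j^2(P_{jj}-g_j)\Big\}^2+2\sum_{i\ne j}\theta_i^2\theta_j^2\,\mathbb EP_{ij}^2 .$$

**Proof of (b).** Take $\mathcal I=\{j\}$, so that $W$ is a scalar. We have $P-P^2=zX^\top K^2X$ and $K\xi_j=(1-P_{jj})K_j(z)\xi_j$. With (12), these give
$$(P-P^2)_{jj}=P_{jj}(1-P_{jj})v_j,\qquad v_j=\frac{z\,\xi_j^\top K_j(z)^2\xi_j}{W}\in[0,1]. \tag{13}$$
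Put $v=z\operatorname{tr}K^2\in[0,1]$, and let $\mathbb E_j$ denote expectation over $\xi_j$ alone. We claim that
$$\mathbb E_j(v_j-v)^2\le C/k. \tag{14}$$
Indeed, interlacing and (10) show that $v$ is within $C/k$ of $v^\circ=z_j\operatorname{tr}(K^\circ)^2$. By (10) and $z_j(K^\circ)^2\preceq K^\circ$, the numerator of $v_j$ is within $Ck^{-1/2}$ of $v^\circ$ in conditional $L^2$. That numerator differs from $v_j$ by at most $|W-1|$. This proves (14).

Next we bound $\mathbb Ev$ from below. Let $\pi_j=P_{jj}(1-P_{jj})/z$. Since $\operatorname{tr}(P-P^2)=z\operatorname{tr}K-z^2\operatorname{tr}K^2$, summing (13) gives
$$1-v=\sum_j\pi_jv_j. \tag{15}$$
For every real $h$, the relation $\gamma=4\tau(1-\tau)$ gives
$$\tau(1-\gamma h)-(1-\tau)\gamma h(1-h)=\tau\{1-2(1-\tau)h\}^2\ge0.$$
Averaging over $h=P_{11},\dots,P_{pp}$ and using (9), we obtain the deterministic bound
$$\sum_j\pi_j\le\frac\tau{1-\tau}\le1. \tag{16}$$

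By (12), $z\pi_j=d_jW/(1+d_jW)^2$. With $\Lambda=\max(W,1/W)$, (10) gives
$$\frac{u_j}{z_j\Lambda}\le\pi_j\le\frac{2u_j\Lambda}{z_j}.$$
Here $z_j$ does not depend on $\xi_j$, and $\mathbb E_j\Lambda^2\le C$ by (11). Cauchy–Schwarz, (14) and Jensen's inequality now give
$$\mathbb E_j\,\pi_j|v_j-v|\le Ck^{-1/2}u_j/z_j\le Ck^{-1/2}\,\mathbb E_j\pi_j .$$
Substituting in (15) and using (16), we find $1-\mathbb Ev\le\frac\tau{1-\tau}\mathbb Ev+Ck^{-1/2}$. Hence $1-\mathbb Ev\le\tau+Ck^{-1/2}$. Finally, by (13), (14) and (a),
$$\mathbb E\|(P-G)e_j\|^2=\mathbb E\big\{(P_{jj}-g_j)^2+P_{jj}(1-P_{jj})(1-v_j)\big\}\le\tau u_j+Ck^{-1/2}.$$

**Proof of (c).** For $\theta=e_j$, the quantity to be bounded is
$$d_j(1-P_{jj})^2+\rho P_{jj}^2+\sum_{i\ne j}(d_i+\rho)P_{ij}^2 .$$
The first term is at most $u_j\omega^{-2}$. So by (11) and (a), the first two terms have total expectation at most $u_j+\rho g_j^2+o(1)$.

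For $\mathcal I=\{i,j\}$, the matrix inverted in (12) has determinant at least $\omega^2(1+d_i)(1+d_j)$. Hence $P_{ij}^2\le u_iu_jW_{ij}^2\omega^{-4}$. By (11) and $\omega^{-4}-1\le4\|W-I\|\omega^{-4}$,
$$\mathbb E\,W_{ij}^2\omega^{-4}\le\mathbb E(W_{ij}^\circ)^2+Ck^{-3/2}=\mathbb E\operatorname{tr}(K^\circ)^2+Ck^{-3/2}\le\mathbb E\frac1z+Ck^{-3/2}.$$
By (9) and (a), $\mathbb E(1/z)=(N-\sum_ig_i)^{-1}+O(N^{-3/2})$. Since $1/\rho=1-\gamma$,
$$\sum_i(d_i+\rho)u_i=\rho\sum_ig_i(1-\gamma g_i)\le\rho\sum_i(1-\gamma g_i)=(\rho-1)\Big(N-\sum_ig_i\Big).$$
The off-diagonal terms thus contribute at most $(\rho-1)u_j+o(1)$. The total is at most $\rho(u_j+g_j^2)+o(1)=\rho g_j+o(1)$. ∎

### C.2 Proof of Theorem 3

**Known penalty and coefficient.** Let $\theta^\circ$ be (4) with $(\widehat\theta_0,\widehat\lambda)$ replaced by $(\theta_0,\lambda^*)$. Write $G=G_{\lambda^*}$ and $P=P_{\lambda^*}$. Then
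$$(1+\sqrt\tau)(\theta^\circ-\theta^*)=(P-G)\theta_0+\sqrt\tau\,(I/2-G)\theta_0 .$$
Expand the square and apply Lemma 1(a) to the cross term. By Lemma 1(b) and the identity $G(I-G)+(I/2-G)^2=I/4$,
$$\mathbb E\|\theta^\circ-\theta^*\|^2\le\mu(p/N)+Ck^{-1/2}. \tag{17}$$
This also holds for $\lambda^*\in\{0,\infty\}$, where $P=G$.

**Estimating the penalty.** Put $\widetilde m(\lambda)=\theta_0^\top P_\lambda\theta_0$ and
$$\Delta=\sup_\lambda|\widetilde m(\lambda)-m(\lambda)|+2\|\widehat\theta_0-\theta_0\| .$$
Both $m$ and $\widetilde m$ decrease continuously from $\|\theta_0\|^2$ to $0$. Choose deterministic values of $\lambda$ that split the range of $m$ into $M$ equal parts. Monotonicity and Lemma 1(a) bound the expected supremum by $1/M+C\sqrt{M/k}$. With $M=\lceil k^{1/3}\rceil$,
$$\mathbb E\Delta\le Ck^{-1/3}+2\,\mathbb E\|\widehat\theta_0-\theta_0\|. \tag{18}$$

The criterion in (3) is uniformly within $2\Delta/\eta$ of $(1+c_0/t)m(\lambda_t)$. By Proposition 1(1),
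$$R_0(\theta(\widehat\lambda))\le R_\eta(\theta(\widehat\lambda))\le(1+c_0/\widehat t\,)\,m(\widehat\lambda)\le\min R_\eta+\frac{4\Delta}\eta\le R_0(\theta^*)+\eta+\frac{4\Delta}\eta. \tag{19}$$
By Proposition 1(2), $\|\theta(\widehat\lambda)-\theta^*\|^2\le C(\eta+\Delta/\eta)$.

The matrices $P_\lambda$ decrease in $\lambda$ and lie between $0$ and $I$. So for all $\lambda,\lambda'$,
$$\|(P_\lambda-P_{\lambda'})\theta_0\|^2\le|\widetilde m(\lambda)-\widetilde m(\lambda')|\le2\Delta+\|\theta(\lambda)-\theta(\lambda')\|. \tag{20}$$

Let $\varepsilon$ be the quantity in parentheses in Theorem 3. We may assume $\varepsilon\le1$, since the loss is at most $4$. We have
$$\|\widehat\theta-\theta^\circ\|\le\|\widehat\theta_0-\theta_0\|+\|(P_{\widehat\lambda}-P_{\lambda^*})\theta_0\|.$$
Hence (18)–(20) give $\mathbb E\|\widehat\theta-\theta^\circ\|^2\le C\sqrt\varepsilon$. Combining this with (17) by the triangle inequality in $L^2$ proves the theorem. ∎

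### C.3 Proofs of the corollaries

Corollary 1 follows from Theorems 1 and 3, with $\eta\to0$ slowly enough.

In Corollary 2, $\theta_0$ is almost surely the only $s$-sparse vector that fits the labels. Indeed, fix a set of at most $s<n$ columns of the labeled design. They are linearly independent. If they miss part of the support of $\theta_0$, the label vector is conditionally a nondegenerate Gaussian and avoids their span. So we may take $\widehat\theta_0=\theta_0$.

Theorem 2 now gives the first case. Theorem 3 with $\eta=k^{-1/6}$ gives $\mathcal M\le\mu(p/N)+Ck^{-1/24}$.

For the matching lower bound, pass to a subsequence with $p/N\to\gamma\in[0,1]$. The case $\gamma=0$ is trivial, and Theorem 1 covers $0<\gamma<1$. If $\gamma=1$, adding unlabeled inputs cannot increase the minimax risk. So the lower limit is at least $\mu(\gamma')$ for every $\gamma'<1$, and $\mu$ is continuous. ∎

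## D Proofs in Section 5

### D.1 Proof of Proposition 2

(1) Here $\theta^*=\theta_0/2$, and the loss is $1/4-\theta_0^\top f_z(S)\theta_0$ with $f_z(u)=uz/(u+z)^2$. By rotation invariance, the spectral measure of $S$ at $\theta_0$ converges in probability to $\mathrm{MP}_\gamma$. The limit has no atoms, so the distribution functions converge uniformly. Each $f_z$ has total variation at most $1/2$, so the loss converges uniformly in $z$.

Differentiating (5) gives
$$\int f_z\,d\mathrm{MP}_\gamma=-zh'(z)=h(1-h)-\frac{\gamma h^2(1-h)^2}{1-\gamma h^2}.$$
With $v=h(1-h)\le1/4$, the limiting loss is at least $1/4-v+\gamma v^2\ge\gamma/16$. Finally,
$$\frac{\gamma}{16\mu(\gamma)}=(1-\sqrt\tau)(1+\sqrt\tau)^3>1\qquad(0<\tau\le1/2).$$

(2) Take $\theta_0=e_1$ and $\Sigma=\operatorname{diag}(c_0^{-2},L,\dots,L)$. Then $\theta^*=b(c_0^{-2})e_1=e_1$. Let $N\widehat\nu$ be the residual sum of squares from regressing the first column of $X$ on the others. It does not depend on $L$, and $\widehat\nu$ has the law of $c_0^{-2}\chi^2_{N-p+1}/N$.

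The two-stage objective is at least $F(\sqrt{\widehat\nu}\,|1-\theta_1|,\|\theta\|)$. This function is strongly convex, with minimum $r(\widehat\nu)$ at $b(\widehat\nu)e_1$. As $L\to\infty$, the regression coefficients tend to zero, so the minimum of the two-stage objective also tends to $r(\widehat\nu)$. Thus $\widehat\theta_{\rm ts}\to b(\widehat\nu)e_1$, which is zero when $\widehat\nu\le c_0^2$. Hence
$$\sup_\Sigma\mathbb E\|\widehat\theta_{\rm ts}-\theta^*\|^2\ge\mathbb P\big(\chi^2_{N-p+1}\le4N/\pi^2\big)\to1 .$$
The loss never exceeds one, because both vectors are within $1/2$ of $\theta_0/2$. ∎

### D.2 Proof of Theorem 4

Write $R^*(\Sigma)$ for the minimum of $R_0$ under covariance $\Sigma$. As in C.3, $\theta_0$ is known. First let $\gamma<1$, and put $\rho=N/k$.

**An estimator with risk at most $R^*(\rho\Sigma)+o(1)$.** Fix $\eta$. Let $\widetilde t$ and $t^\circ$ minimize $(1+c_0/t)\widetilde m(\lambda_t/\rho)$ and $(1+c_0/t)m(\lambda_t/\rho)$, respectively, over $[\eta,1/\eta]$. Put $\widetilde\lambda=\lambda_{\widetilde t}/\rho$ and $\lambda^\circ=\lambda_{t^\circ}/\rho$. The estimator is $P_{\widetilde\lambda}\theta_0$.

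Replacing $\Sigma$ by $\rho\Sigma$ replaces $G_\lambda$ by $G_{\lambda/\rho}$. So Lemma 1(c) and Proposition 1(1) give, uniformly,
$$\mathbb ER_0(P_{\lambda^\circ}\theta_0)\le\mathbb EJ_{t^\circ}(P_{\lambda^\circ}\theta_0)\le(1+c_0/t^\circ)m(\lambda^\circ)+o(1)\le R^*(\rho\Sigma)+\eta+o(1). \tag{21}$$
Apply the argument of (19) and Proposition 1(2) to $R_\eta$ under $\rho\Sigma$. This gives $\|\theta(\widetilde\lambda)-\theta(\lambda^\circ)\|^2\le C\Delta/\eta$. By (18) and (20), the bounded variable $U=|\widetilde m(\widetilde\lambda)-\widetilde m(\lambda^\circ)|$ tends to zero in $L^2$, uniformly.

Let $v=(P_{\widetilde\lambda}-P_{\lambda^\circ})\theta_0$, so that $\|v\|^2\le U$. For $z<z'$ and $u\ge0$,
$$u\Big(\frac u{u+z}-\frac u{u+z'}\Big)\le z'.$$
Both penalties are at most $2N/\eta$, because $z(\lambda)\le N\lambda$. Hence $\|Xv\|^2\le2NU/\eta$. With $Z=X\Sigma^{-1/2}$,
$$\|v\|_\Sigma^2\le\frac2\eta\,\|N(Z^\top Z)^{-1}\|\,U .$$
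For $\gamma<1$, the inverse Wishart norm here has bounded second moment (see, e.g., [12]). Thus $\mathbb E\|v\|_\Sigma^2\to0$.

Since $\sqrt{R_0(\theta+v)}\le\sqrt{R_0(\theta)}+\|v\|_\Sigma+\|v\|$, the final bound in (21) also holds for $P_{\widetilde\lambda}\theta_0$. We then let $\eta\to0$ slowly.

**The largest effect of inflation.** We show that $R^*(\rho\Sigma)-R^*(\Sigma)\le e(p/N)$. By homogeneity, take $\|\theta_0\|=1$. Put $A=\|\theta^*-\theta_0\|_\Sigma$ and $B=\|\theta^*\|$. If $B=1$, the difference is at most zero. Otherwise put $\nu=A^2/(1-B)^2$, so that $R^*(\Sigma)=F(A,B)\ge r(\nu)$.

Points on the segment from $\theta^*$ to $\theta_0$ show that
$$R^*(\rho\Sigma)\le F\big(\sqrt{\rho\nu}\,(1-b),b\big)\qquad\text{for all }b\in[B,1].$$
If $b(\rho\nu)\ge B$, the difference is at most $r(\rho\nu)-r(\nu)$. Otherwise choose $\nu'>\nu$ with $b(\rho\nu')=B$, and put $A'=\sqrt{\nu'}(1-B)>A$. The difference is then at most
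$$F(\sqrt\rho A,B)-F(A,B)\le F(\sqrt\rho A',B)-F(A',B)\le r(\rho\nu')-r(\nu').$$
Since $e$ is continuous, the upper bound follows.

**Lower bound.** We use a diffuse Gaussian prior, as in the usual argument for least squares [12]. Take $\theta_0=e_1$ and fix $\nu>0$. Generate each input as
$$x=\big(\alpha^\top g+\sqrt\nu\,g_0,\ \sqrt L\,g\big),\qquad(g_0,g)\sim N(0,I_p),$$
with a common parameter $\alpha\sim N(0,TI_{p-1})$. For $\theta=(b,w)$,
$$\|\theta-\theta_0\|_\Sigma^2=\nu(1-b)^2+\|\sqrt L\,w-(1-b)\alpha\|^2 .$$
The choice $b=b(\nu)$, $w=(1-b)\alpha/\sqrt L$ shows that $\limsup_{L\to\infty}\mathbb ER^*(\Sigma)\le r(\nu)$.

Let $Z$ be the $N\times(p-1)$ matrix of the observed vectors $g$. The posterior of $\alpha$ is Gaussian, with some mean $\bar\alpha$ and covariance $(Z^\top Z/\nu+I/T)^{-1}$. By convexity and the symmetry of this posterior, any estimator $\widehat\theta=(b,w)$ satisfies
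$$\mathbb E\big[\|\widehat\theta-\theta_0\|_\Sigma\mid X\big]\ge|1-b|\sqrt{\nu_T},\qquad\sqrt{\nu_T}:=\mathbb E\big[(\nu+\|\alpha-\bar\alpha\|^2)^{1/2}\mid X\big].$$
Also $\|\widehat\theta\|\ge|b|$. Jensen's inequality gives $\mathbb E[R_0(\widehat\theta)\mid X]\ge r(\nu_T)$, and the law of $\nu_T$ does not depend on $L$.

Let $L\to\infty$ and then $T\to\infty$. The minimax excess risk is at least $\mathbb Er(\nu_\infty)-r(\nu)$, where
$$\sqrt{\nu_\infty}=\sqrt\nu\ \mathbb E\big[(1+\xi^\top(Z^\top Z)^{-1}\xi)^{1/2}\mid Z\big]$$
and $\xi$ is an independent standard Gaussian vector. The quadratic form is distributed as a ratio $\chi^2_{p-1}/\chi^2_{N-p+2}$ of independent variables, so it tends to $\gamma/(1-\gamma)$ in mean. Thus $\nu_\infty\to\nu/(1-\gamma)$ in probability. Maximizing over $\nu$ gives the lower bound $e(\gamma)$.

**The case $\gamma\ge1$.** The estimator $\theta_0$ has excess risk at most one. Conversely, adding unlabeled inputs gives the lower bound $e(\gamma')$ for every $\gamma'<1$. Taking $\nu=(1-\gamma')/c_0^2$ shows that $e(\gamma')\ge1-(1-\gamma')/c_0^2$, which tends to one as $\gamma'\to1$. ∎
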